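# A dynamic programming proof of recursive feasibility and practical stability for nonlinear robust MPC with a scalar tube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Köhler, Soloperto, Müller and Allgöwer [1] on robust model predictive control (MPC) under state and input dependent disturbances. The controller and the assumptions are unchanged: a locally incrementally stabilizable discrete-time system, compact Lipschitz constraints, continuous positive definite costs, a monotone disturbance bound and robust terminal ingredients. One inequality between cost-to-go functions of consecutive horizons yields both recursive feasibility and the decrease of the value function. No candidate trajectory is constructed and no nestedness of tubes is shown. Practical asymptotic stability then follows from a two-case estimate, with a radius expressed through the value function near the origin. As a complement, we show that this radius vanishes with the disturbance if the minimal disturbance bound is positive or the terminal region is a neighbourhood of the origin. An example shows that it need not vanish otherwise.

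## I. Introduction

### Motivation

The robust MPC scheme of [1] predicts one additional scalar, the size of a tube around the nominal trajectory, and tightens the constraints in proportion to it. Its main theorem guarantees recursive feasibility, constraint satisfaction and practical asymptotic stability.

Two features make this theorem harder than its nominal counterpart. Each prediction starts at the measured state with tube size zero, so the previous solution cannot simply be shifted. Moreover, the disturbance bound depends on the predicted state, the input and the tube size itself. We show that both features can be handled by looking at a single prediction step.

### Related work

The scheme builds on the constraint tightening methods in [2], [3], [4]. The proof of [1, Thm. 1] has six parts. It steers a candidate trajectory towards the previous optimal one, recomputes the disturbance bounds along it, and shows by a coupled induction that the new tube is nested in the old one. It then checks three groups of constraints and estimates the cost. Stability is concluded from [11, Prop. 2.16] and [15, Prop. 4.3]. The adaptive extensions in [5], [6] also work with candidate solutions and nested tubes, and [7] invokes [1] for feasibility.

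Shorter feasibility proofs are available when the initial set or the initial nominal state may differ from the measurement, compare [6, Thm. 1], [8], [9]. The shifted solution is then feasible as it stands. This does not apply to the controller of [1].

The closest precedent for our method is the monotonicity $V_{N+1}\le V_N$ of nominal value functions, which the Bellman recursion propagates from the terminal ingredients [10], [11, Chap. 2]. A version with an additive error is known for min-max MPC [12], where the disturbance is part of the recursion. The distinction between states inside and outside a ball, used in our last step, is standard in Lyapunov theory [13], [14].

### Contribution

We prove [1, Thm. 1] under its original assumptions (Assumptions 1–6 below). The proof rests on an inequality of the form

$$W_{k+1}(x,s)\le W_k(z,s+c)+\alpha_w(c),$$

where $W_k$ is the cost-to-go as a function of the state and the tube size, $c$ is a suitably contracted disturbance bound, and $x$ lies in the tube of size $c$ around $z$. Thus, a state error can be paid for with tube size. The inequality passes through the Bellman recursion because the same disturbance bound is admissible on both sides. To our knowledge, this argument has not been given for the considered scheme. No external result is used.

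Section II collects the assumptions. Section III contains the theorem and its complete proof. Sections IV and V examine the size of the stability radius and are not needed for that proof. Section VI gives a summary.

### Notation

The Euclidean norm is $\|\cdot\|$, and $\mathcal K_\infty$, $\mathcal{KL}$ are the usual classes of comparison functions. For sets of nonnegative numbers, $\inf\emptyset=\infty$ and $\sup\emptyset=0$. Conditions with an index $j$ are meant for all $j=1,\dots,p$.

## II. Problem setup: Stabilizability and disturbance bounds

This section recalls the setting of [1], with the same numbering of the assumptions.

### A. Setup

The system is

$$x_{t+1}=f(x_t,u_t)+d_w(x_t,u_t,d_t),\tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $d_t\in\mathbb D$ and $f(0,0)=0$. The constraints are

$$(x_t,u_t)\in\mathcal Z:=\{(x,u)\mid g_j(x,u)\le0\},\qquad t\ge0,\tag{2}$$

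where $\mathcal Z$ is compact and has the origin in its interior. The stage cost $\ell$ and the terminal cost $V_f$ are positive definite.

**Assumption 1.** There are compact sets $\mathcal W(x,u)$ with $d_w(x,u,d)\in\mathcal W(x,u)$ for all $(x,u)\in\mathcal Z$, $d\in\mathbb D$.

We use the usual notion of practical stability, compare [14], [15]. The origin is *practically asymptotically stable* on a set $\mathcal X$ with radius $\varepsilon$ if there is $\beta\in\mathcal{KL}$ such that every closed-loop trajectory starting in $\mathcal X$ stays in $\mathcal X$ and satisfies

$$\|x_t\|\le\max\{\beta(\|x_0\|,t),\varepsilon\},\qquad t\ge0.\tag{3}$$

Since $\mathcal Z$ is bounded, this is informative only together with a formula for $\varepsilon$, which Theorem 1 provides.

### B. Local incremental stabilizability

**Assumption 2.** There are a feedback $\kappa:\mathbb R^n\times\mathcal Z\to\mathbb R^m$, a function $V_\delta:\mathbb R^n\times\mathcal Z\to\mathbb R_{\ge0}$, and constants $c_{\delta,l},c_{\delta,u},\delta_{\rm loc},\kappa_{\max}>0$, $\rho\in(0,1)$ as follows. The function $V_\delta$ is continuous in its first argument and $V_\delta(z,z,v)=0$. If $(z,v)\in\mathcal Z$ and $V_\delta(x,z,v)\le\delta_{\rm loc}$, then

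$$c_{\delta,l}\|x-z\|^2\le V_\delta(x,z,v)\le c_{\delta,u}\|x-z\|^2,\tag{4a}$$

$$\|\kappa(x,z,v)-v\|^2\le\kappa_{\max}V_\delta(x,z,v),\tag{4b}$$

$$V_\delta(x^+,z^+,v^+)\le\rho^2V_\delta(x,z,v),\tag{4c}$$

for $x^+=f(x,\kappa(x,z,v))$, $z^+=f(z,v)$ and every $v^+$ with $(z^+,v^+)\in\mathcal Z$.

Note that (4b) gives $\kappa(z,z,v)=v$. We abbreviate

$$\overline s:=\sqrt{\delta_{\rm loc}},\qquad L:=\sqrt{1/c_{\delta,l}+\kappa_{\max}}.$$

**Assumption 3.** There are $\alpha_\ell,\alpha_c\in\mathcal K_\infty$ such that

$$\ell(y)\ge\alpha_\ell(\|y\|),\qquad \ell(\tilde y)-\ell(y)\le\alpha_c(\|\tilde y-y\|)\tag{5}$$

for $y\in\mathcal Z$, $\tilde y\in\mathbb R^{n+m}$. The function $\alpha_{c,\rho}(a):=\sum_{k\ge0}\alpha_c(\rho^ka)$ belongs to $\mathcal K_\infty$.

**Assumption 4.** There are constants $L_j\ge0$ such that

$$g_j(\tilde y)-g_j(y)\le L_j\|\tilde y-y\|\tag{6}$$

whenever $y\in\mathcal Z$ and $\|\tilde y-y\|^2\le\delta_{\rm loc}/c_{\delta,l}$.

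The next proposition is the form of [1, Prop. 1] that we need.

**Proposition 1.** *Under Assumptions 2–4, let $(z,v)\in\mathcal Z$, $c\in[0,\overline s]$, $V_\delta(x,z,v)\le c^2$ and $u=\kappa(x,z,v)$. Then, with $c_j=LL_j$,*

$$\ell(x,u)\le\ell(z,v)+\alpha_c(Lc),\tag{7}$$

$$g_j(x,u)\le g_j(z,v)+c_jc\quad\text{if }\ \max_i\,\{g_i(z,v)+c_ic\}\le0.\tag{8}$$

*Proof.* By (4a) and (4b), $\|(x,u)-(z,v)\|\le Lc$, so (5) gives (7). For (8), divide the segment from $y_0=(z,v)$ to $y_M=(x,u)$ into pieces short enough for (6). Successively, each division point satisfies

$$g_j(y_i)\le g_j(y_0)+L_j\|y_i-y_0\|\le g_j(y_0)+c_jc\le0,$$

and hence lies in $\mathcal Z$, so that (6) applies to the next piece. ∎

From now on, $c_j\ge0$ are any constants for which (8) holds. This includes every choice permitted in [1].

### C. Disturbance description

**Assumption 5.** There is a function $\tilde w_\delta:\mathcal Z\times\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ as follows. Let $(z,v)\in\mathcal Z$, $c\in[0,\overline s]$, $V_\delta(x,z,v)\le c^2$, $u=\kappa(x,z,v)$ and $z^+=f(z,v)$. Then

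$$V_\delta(z^++d_w,z^+,v^+)\le\tilde w_\delta(z,v,c)^2\tag{9a}$$

for all $d_w\in\mathcal W(x,u)$ and all $v^+$ with $(z^+,v^+)\in\mathcal Z$, and

$$\tilde w_\delta(x,u,s)\le\tilde w_\delta(z,v,s+c),\qquad 0\le s\le\overline s-c.\tag{9b}$$

We apply these conditions only where $(x,u)\in\mathcal Z$. The minimal disturbance bound is $\overline w_{\min}:=\inf_{(x,u)\in\mathcal Z}\tilde w_\delta(x,u,0)$.

## III. Robust MPC via dynamic programming

Section III-A recalls the controller, Section III-B proves the theorem, and Section III-C compares the proof with the original one.

### A. Nonlinear robust MPC scheme

Fix a horizon $N\ge1$. The terminal set $\mathcal X_f$ and the constant $\overline w\ge0$ are specified in Assumption 6 below. For a state $x$ and a tube size $s\ge0$, let $\mathbb U(x,s)$ be the set of pairs $(u,w)$ with

$$g_j(x,u)+c_js\le0,\qquad s\le\overline s,\qquad \tilde w_\delta(x,u,s)\le w\le\overline w.\tag{10}$$

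The first condition implies $(x,u)\in\mathcal Z$. The optimization problem of [1] reads

$$\begin{aligned}V_N(x_t)=\min\ &\sum_{k=0}^{N-1}\ell(x_{k|t},u_{k|t})+V_f(x_{N|t})\\ \text{s.t. }\ &x_{0|t}=x_t,\quad s_{0|t}=0,\quad (x_{N|t},s_{N|t})\in\mathcal X_f,\\ &x_{k+1|t}=f(x_{k|t},u_{k|t}),\quad s_{k+1|t}=\rho s_{k|t}+w_{k|t},\\ &(u_{k|t},w_{k|t})\in\mathbb U(x_{k|t},s_{k|t}),\quad k=0,\dots,N-1.\end{aligned}\tag{11}$$

Let $\mathcal X_N$ be the set of states at which (11) is feasible. As in [1], the definition of the controller presupposes that the minimum is attained. With a star marking any minimizer, the closed loop is (1) with

$$u_t=u^*_{0|t}.\tag{12}$$

### B. Theoretical analysis

The remaining assumption concerns the terminal ingredients.

**Assumption 6.** The set $\mathcal X_f\subset\mathbb R^n\times\mathbb R_{\ge0}$ admits a controller $k_f$ as follows. For $(x,s)\in\mathcal X_f$, put $x^+=f(x,k_f(x))$ and $w_f=\tilde w_\delta(x,k_f(x),s)$. Then

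$$V_f(x^+)\le V_f(x)-\ell(x,k_f(x)),\tag{13a}$$

$$(k_f(x),w_f)\in\mathbb U(x,s).\tag{13b}$$

For every $\omega\in[\overline w_{\min},\overline w]$,

$$\left.\begin{aligned}&V_\delta(y,x^+,k_f(x^+))\le\rho^{2N}\omega^2\\&0\le s^+\le\rho s-\rho^N\omega+w_f\end{aligned}\right\}\ \Longrightarrow\ (y,s^+)\in\mathcal X_f.\tag{13c}$$

The projection $\mathcal X_{f,x}$ of $\mathcal X_f$ onto $\mathbb R^n$ is compact, and for some $\alpha_f\in\mathcal K_\infty$,

$$V_f(x)\le V_f(z)+\alpha_f(\|x-z\|),\qquad x,z\in\mathcal X_{f,x}.\tag{13d}$$

Condition (13b) collects (14c)–(14e) of [1]. As in [1], evaluating $V_\delta$ in (13c) presupposes $(x^+,k_f(x^+))\in\mathcal Z$.

By (5), (13d) and compactness, $V_N$ is bounded on $\mathcal X_N$. We define

$$\begin{aligned}\alpha_w(e)&:=\alpha_f(e/\sqrt{c_{\delta,l}})+\alpha_{c,\rho}(Le),\\ \nu(r)&:=\sup\{V_N(x)\mid x\in\mathcal X_N,\ \|x\|\le r\}.\end{aligned}$$

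The function $\alpha_w\in\mathcal K_\infty$ is the one in [1]. Splitting off the first term of the series $\alpha_{c,\rho}$ shows

$$\alpha_c(Le)+\alpha_w(\rho e)\le\alpha_w(e).\tag{14}$$

The following result is [1, Thm. 1] with explicit bounds.

**Theorem 1.** *Suppose that Assumptions 1–6 are satisfied and $x_0\in\mathcal X_N$. Then, for every disturbance sequence in $\mathbb D$, the closed loop (1), (12) keeps (11) feasible and satisfies (2) at all times. The origin is practically asymptotically stable on $\mathcal X_N$.*

*More precisely, with $e_t:=\min\{\overline w,\sqrt{c_{\delta,u}}\,\|d_w(x_t,u_t,d_t)\|\}$,*

$$V_N(x_{t+1})\le V_N(x_t)-\ell(x_t,u_t)+\alpha_w(e_t).\tag{15}$$

*For $\sigma:=\alpha_w(\overline w)$ and every $r>\alpha_\ell^{-1}(\sigma)$, the estimate (3) holds with*

$$\varepsilon=\alpha_\ell^{-1}(\nu(r)+\sigma).\tag{16}$$

*Proof.* We encode infeasibility by the value $\infty$, so that one inequality covers both feasibility and cost. Let $W_0(x,s)=V_f(x)$ on $\mathcal X_f$ and $W_0=\infty$ elsewhere. For $s\ge0$, let

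$$W_{k+1}(x,s)=\inf_{(u,w)\in\mathbb U(x,s)}\big\{\ell(x,u)+W_k(f(x,u),\rho s+w)\big\}.\tag{17}$$

Then $W_k(x,s)$ is the optimal value of (11) with horizon $k$ and initial pair $(x,s)$. In particular, $W_N(x,0)$ is finite exactly on $\mathcal X_N$, where it equals $V_N(x)$. We write $x\in\mathcal B(z,e)$ if $V_\delta(x,z,v)\le e^2$ for every $v$ with $(z,v)\in\mathcal Z$.

**Part I.** Trading state error for tube size: Fix $\omega\in[\overline w_{\min},\overline w]$. We show by induction on $k=0,\dots,N-1$ that, with $c=\rho^{N-1-k}\omega$,

$$W_{k+1}(x,s)\le W_k(z,s+c)+\alpha_w(e)\tag{18}$$

for all $z\in\mathbb R^n$, $s\ge0$, $e\in[0,c]$ and $x\in\mathcal B(z,e)$.

For any $(v,w)\in\mathbb U(z,s+c)$, put

$$u=\kappa(x,z,v),\quad x^+=f(x,u),\quad z^+=f(z,v),\quad s^+=\rho s+w.$$

Since $e\le c\le s+c\le\overline s$, the bounds (8) and (9b) give

$$\begin{aligned}g_j(x,u)+c_js&\le g_j(z,v)+c_j(s+c)\le0,\\ \tilde w_\delta(x,u,s)&\le\tilde w_\delta(z,v,s+c)\le w.\end{aligned}$$

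Hence $(u,w)\in\mathbb U(x,s)$, with the same $w$. By (17), (7) and (4c),

$$W_{k+1}(x,s)\le\ell(z,v)+W_k(x^+,s^+)+\alpha_c(Le),\qquad x^+\in\mathcal B(z^+,\rho e).\tag{19}$$

1) *Induction start, $k=0$.* We may assume $(z,s+c)\in\mathcal X_f$, since otherwise the right side of (18) is infinite. By (13b), we can choose $v=k_f(z)$ and $w=\tilde w_\delta(z,v,s+c)$. Then $\rho e\le\rho c=\rho^N\omega$ and $s^+=\rho(s+c)-\rho^N\omega+w$. Thus (13c) puts both $(x^+,s^+)$ and $(z^+,s^+)$ in $\mathcal X_f$. By (4a), (13d) and (13a),

$$W_0(x^+,s^+)\le V_f(z^+)+\alpha_w(\rho e)\le W_0(z,s+c)-\ell(z,v)+\alpha_w(\rho e).$$

Inserting this in (19) and using (14) gives (18).

2) *Induction step, $k\ge1$.* Since $s^++\rho c=\rho(s+c)+w$, the claim for $k-1$ gives

$$W_k(x^+,s^+)\le W_{k-1}(z^+,\rho(s+c)+w)+\alpha_w(\rho e).$$

Insert this in (19), use (14), and take the infimum over $(v,w)\in\mathbb U(z,s+c)$. By (17), the result is (18).

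**Part II.** Feasibility and decrease: Let $x_t\in\mathcal X_N$, $\omega=w^*_{0|t}$ and $z=f(x_t,u_t)$. From $(u_t,\omega)\in\mathbb U(x_t,0)$ we obtain (2) at time $t$ and $\omega\in[\overline w_{\min},\overline w]$.

Assumption 1 and (9a) with $c=0$ give $x_{t+1}\in\mathcal B(z,\omega)$. Since $\omega=s^*_{1|t}\le\overline s$, the bound (4a) improves this to $x_{t+1}\in\mathcal B(z,\min\{\omega,e_t\})$. Now (18) with $k=N-1$ and $s=0$ yields

$$W_N(x_{t+1},0)\le W_{N-1}(z,\omega)+\alpha_w(e_t)\le V_N(x_t)-\ell(x_t,u_t)+\alpha_w(e_t).$$

The second inequality holds because the tail of the minimizer starts at $(z,\omega)$. The right side is finite, so $x_{t+1}\in\mathcal X_N$ and (15) holds.

**Part III.** Practical stability: Let $\eta=\alpha_\ell(r)-\sigma>0$. Choose an upper bound $\overline V>\eta$ for $V_N$ on $\mathcal X_N$, and put $\lambda=1-\eta/\overline V\in(0,1)$. By (15) and (5),

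$$V_N(x_{t+1})\le\begin{cases}V_N(x_t)-\eta\le\lambda V_N(x_t),&\|x_t\|>r,\\ \nu(r)+\sigma,&\|x_t\|\le r.\end{cases}$$

The same two cases give $V_N(x_0)\le\max\{\overline V\|x_0\|/r,\ \nu(r)\}$. Therefore

$$\alpha_\ell(\|x_t\|)\le V_N(x_t)\le\max\{\lambda^t\,\overline V\|x_0\|/r,\ \nu(r)+\sigma\}.$$

This is (3) with the radius (16) and $\beta(a,t)=\alpha_\ell^{-1}(\lambda^t\,\overline Va/r)$. ∎

### C. Discussion

**Remark 1.** The proof in [1] gives the candidate trajectory the smallest admissible disturbance bounds. These depend on the new tube sizes, which in turn depend on the earlier bounds, and this is the reason for its coupled induction. However, (10) only requires an inequality for $w$. If $w$ is kept, two tube sizes that differ by $c$ have successors that differ by exactly $\rho c$, and no comparison of tubes remains to be made. For a constant disturbance bound, this identity underlies the tightening in [3].

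The Bellman recursion then removes the remaining work along the horizon. The candidate trajectory, its contraction estimate, the separate checks of interior and last stages, and the summation of cost differences are all replaced by the single step (19). The use of $\kappa$ together with (8) and (9b) in that step is taken from [1].

**Remark 2.** No quantitative information is lost. Since $e_t\le\overline w$, inequality (15) implies the decrease condition of [1], with the same function $\alpha_w$.

The proof in [1] also uses a bound $V_N(x)\le\alpha_v(\|x\|)$ with $\alpha_v\in\mathcal K_\infty$, for which it refers to arguments from nominal MPC. Part III does not need it. Whenever such a bound holds, we have $\nu\le\alpha_v$, so (16) is at most $\alpha_\ell^{-1}(\alpha_v(r)+\sigma)$. Section IV proves the bound in two cases. Section V shows that it does not follow from Assumptions 1–6 alone.

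## IV. Special cases

This section shows that $\nu$ is small near zero in two common situations. The first is a terminal region that is a neighbourhood of the origin. The second is a positive minimal disturbance bound, as for additive disturbances.

**Proposition 2.** *Suppose that Assumptions 1–6 are satisfied and $\mathcal X_N\ne\emptyset$. If $0\in\operatorname{int}\mathcal X_{f,x}$ or $\overline w_{\min}>0$, then $\nu\le\alpha_v$ for some $\alpha_v\in\mathcal K_\infty$.*

*Proof.* The function $\nu$ is bounded and nondecreasing. It suffices to show $\nu(r)\to0$ as $r\to0$, since we can then take $\alpha_v(r)=r+\int_1^2\nu(\tau r)\,d\tau$.

**Part I.** Terminal controller: For $(z,\hat s)\in\mathcal X_f$, put

$$v=k_f(z),\quad w=\tilde w_\delta(z,v,\hat s),\quad z^+=f(z,v),\quad \hat s^+=\rho\hat s-\rho^N\overline w_{\min}+w.$$

By (9b) with $x=z$, the function $\tilde w_\delta(z,v,\cdot)$ is nondecreasing on $[0,\overline s]$. Hence (13b) gives $w\in[\overline w_{\min},\overline w]$ and $(v,w)\in\mathbb U(z,s)$ for all $s\in[0,\hat s]$. By (13c), $\{z^+\}\times[0,\hat s^+]\subseteq\mathcal X_f$.

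Let $b_k=\overline w_{\min}\sum_{i=N-k}^{N-1}\rho^i$, so that $b_0=0$ and $\rho b_k=b_{k-1}+\rho^N\overline w_{\min}$. For $1\le k\le N$ and $0\le s\le\hat s-b_k$, this gives

$$\rho s+w\le\hat s^+-b_{k-1}.\tag{20}$$

For the same $k$ and $s$, we claim

$$W_{k-1}(z^+,\rho s+w)\le V_f(z^+),\qquad W_k(z,s)\le V_f(z).\tag{21}$$

The first inequality implies the second by (17) and (13a). For $k=1$, the first holds because $(z^+,\rho s+w)\in\mathcal X_f$. For $k>1$, it is the second inequality for $k-1$ at $(z^+,\hat s^+)$, which applies by (20).

**Part II.** The case $\overline w_{\min}=0$: Here $b_N=0$ and, by hypothesis, $\mathcal X_{f,x}$ is a neighbourhood of the origin. On this set, (21) and (13d) give $V_N(x)\le V_f(x)\le\alpha_f(\|x\|)$.

**Part III.** The case $\overline w_{\min}>0$: The terminal pair $(z_0,\hat s_0)$ of any feasible solution satisfies $\overline w_{\min}\le b_N\le\hat s_0\le\overline s$. By (20) with $k=N$ and $s=0$, the inequality $\hat s\ge b_N$ implies $\hat s^+\ge b_{N-1}+w\ge b_N$. We can therefore iterate Part I. By (21), this gives $z_i\in\mathcal X_{f,x}$ and $\omega_i\in[\overline w_{\min},\overline w]$ with

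$$W_{N-1}(z_i,\omega_i)\le V_f(z_i),\qquad i\ge1.$$

By (13a) and (5), $\sum_i\alpha_\ell(\|z_i\|)\le V_f(z_0)$, so $z_i\to0$. Compactness gives $0\in\mathcal X_{f,x}$, and (13d) gives $V_f(z_i)\to0$.

Let $\sqrt{c_{\delta,u}}\|x\|<\overline w_{\min}$. For large $i$, we have $a_i:=\sqrt{c_{\delta,u}}\|x-z_i\|<\overline w_{\min}\le\overline s$. For $(z_i,v)\in\mathcal Z$, the continuous function $V_\delta(\cdot,z_i,v)$ vanishes at $z_i$. By (4a), it cannot take the value $\delta_{\rm loc}$ on the segment from $z_i$ to $x$. Hence (4a) applies at $x$, and $x\in\mathcal B(z_i,a_i)$.

Now (18) gives $W_N(x,0)\le V_f(z_i)+\alpha_w(a_i)$. Letting $i\to\infty$ yields $V_N(x)\le\alpha_w(\sqrt{c_{\delta,u}}\|x\|)$. ∎

**Remark 3.** Part III of the proof of Theorem 1 only uses $\alpha_w(e_t)\le\sigma$. For trajectories whose model mismatch has norm at most $\overline d>0$, we may thus take $\sigma=\alpha_w(\sqrt{c_{\delta,u}}\,\overline d)$ and $r=\alpha_\ell^{-1}(2\sigma)$. Under the conditions of Proposition 2, the radius (16) of a fixed controller then tends to zero as $\overline d\to0$.

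## V. Case study: terminal equality constraint

The following example shows that Proposition 2 needs a hypothesis beyond Assumptions 1–6. It reflects the known need for a controllability condition with terminal equality constraints [11, Chap. 2].

Let $x=(\xi,\zeta)\in\mathbb R^2$, $u\in\mathbb R$, $\mathcal Z=[-2,2]^3$, $d_w\equiv0$, $N=2$ and

$$f(x,u)=\big(\xi/2+u^2(1-u),\ u\big),\qquad \ell(x,u)=\|x\|^2+u^2,\qquad V_f(x)=\|x\|^2.$$

Assumptions 1–6 hold with affine $g_j$ and

$$\mathcal W=\{0\},\quad V_\delta=\|x-z\|^2,\quad \kappa=v,\quad \rho=\tfrac12,\quad \tilde w_\delta\equiv0,\quad \overline w=0,\quad k_f\equiv0,\quad \mathcal X_f=\{0\}.$$

Consider $x_0=(\xi,0)$ with $0<\xi\le2$. The terminal constraint is equivalent to $u_{1|0}=0$ and $u_{0|0}^2(u_{0|0}-1)=\xi/2$. The latter equation has exactly one real solution, and it lies in $(1,2)$.

Thus (11) is feasible, but $V_2(x_0)>2$ and $\|x_1\|>1$, however small $\xi$ is. No bound $V_2(x)\le\alpha_v(\|x\|)$ with $\alpha_v\in\mathcal K_\infty$ exists, and (3) fails for every $\varepsilon<1$, although $\overline w=0$. Theorem 1 covers this example, and the term $\nu(r)$ in (16) accounts for the excursion.

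## VI. Conclusion

Under the assumptions of [1], recursive feasibility and the decrease of the value function both follow from the monotonicity inequality (18). Its proof examines one prediction step and leaves the disturbance bound unchanged. Practical asymptotic stability with the radius (16) then follows without auxiliary Lyapunov theorems. This radius vanishes with the disturbance if the terminal region is a neighbourhood of the origin or the minimal disturbance bound is positive.
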